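\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kc}{\kappa_{\mathrm{cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\supp}{supp}

\title{Mirror Descent Oscillates Below the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent cannot keep oscillating if the sharpness is uniformly below
$2/\eta$. We ask which mirror potentials give the same guarantee for the
\emph{mirror sharpness} of Wang and Garg. In dimension at least four, the only
smooth ones are the quadratics, even if the loss is convex. Every other smooth
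potential admits a relatively strongly convex loss, with mirror sharpness
uniformly below $2/\eta$, on which an open set of trajectories oscillates
forever. We also locate the threshold that replaces $2/\eta$. For a
coordinate-wise potential on $\R^n$ with symmetry coefficient $\alpha$, the
threshold for general losses is $(1+\alpha)/\eta$ up to a factor $n/(n-1)$. Thus
the step-size bound of Bauschke, Bolte and Teboulle is asymptotically sharp for
each such potential. On convex losses, that bound can be strictly improved
whenever $0<\alpha<1$. For hypentropy, the threshold is exactly $1/\eta$,
already for convex losses of two variables.
\end{abstract}

\section{Introduction}

The number $2/\eta$ has two meanings for gradient descent with step size $\eta$.
Locally, it is the sharpness at which a minimizer becomes unstable. Globally, it
is the sharpness below which every step decreases the loss. The theory of the
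\emph{edge of stability} (EoS) \cite{CKLKT21,DNL23,CDTKL24} uses both meanings:
oscillations grow above the threshold, and they die out below it.

Wang and Garg \cite{WG26} recently brought this picture to mirror descent. Their
\emph{mirror sharpness} $S^\Phi$ is the largest eigenvalue of the loss Hessian
relative to the Hessian of the potential $\Phi$. They find experimentally that
it settles near $2/\eta$, and they derive a central flow that carries no
oscillation while $S^\Phi<2/\eta$. Their descent lemma, however, has a cubic
error term. This term changes sign when a step is reversed, so one might expect
it to cancel along an oscillation. We therefore ask:
\begin{quote}
\emph{For which potentials is mirror descent stable whenever the mirror
sharpness is uniformly below $2/\eta$? For the others, where is the threshold?}
\end{quote}

There is good evidence for the answer ``all of them,'' at least on convex
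losses. Below $2/\eta$ there are no orbits of period two, and in one dimension
every bounded trajectory converges. If the loss is also strongly convex, the
Jacobian of the dual update has its spectrum in $(-1,1)$ at every point.
Nevertheless, we show that the property singles out preconditioned gradient
descent.

The best previous guarantee that we know for a given potential is due to
Bauschke, Bolte and Teboulle \cite{BBT17}. It places the threshold at or above
$(1+\alpha)/\eta$, where $\alpha\in[0,1]$ measures the symmetry of the Bregman
divergence. We obtain the following results.
\begin{itemize}
\item In Section~\ref{sec:rigid}, we show that in dimension $n\ge4$ every smooth
non-quadratic potential oscillates below $2/\eta$ on some convex loss
(Theorem~\ref{thm:main}). The oscillation survives small changes of the
initialization, the loss and the step size.
\item In Section~\ref{sec:general}, we show that two dimensions suffice for
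general losses. We also prove that $(1+\alpha)/\eta$ is the exact
high-dimensional threshold of every coordinate-wise potential
(Theorem~\ref{thm:general}).
\item In Section~\ref{sec:convex}, we show that the convex threshold of
hypentropy is exactly $1/\eta$ (Theorem~\ref{thm:hyp}). In contrast, convexity
strictly raises the guarantee of \cite{BBT17} whenever $0<\alpha<1$
(Theorem~\ref{thm:gain}).
\end{itemize}
All proofs are in the appendix.

\subsection{Related Works}

\paragraph{Edge of stability}
Self-stabilization \cite{DNL23} and central flows \cite{CDTKL24} explain EoS for
gradient descent through the force that an oscillation exerts on its center.
Wang and Garg \cite{WG26} identify a third-order geometry correction to this
force, and show that it can prevent stabilization \emph{above} $2/\eta$. We use
the same correction to sustain an oscillation \emph{below} $2/\eta$. For
steepest descent in a fixed norm \cite{ICCG26}, Zaika and Shumaylov \cite{ZS26}
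characterize inner-product norms by almost-everywhere divergence on quadratics
above the threshold. In their setting, convergence below the threshold always
holds. Litman \cite{Lit26} studies gradient descent through a function of
consecutive iterates, and our Lemma~\ref{lem:identities} is in a similar spirit.

\paragraph{Step sizes under relative smoothness}
A global bound on $S^\Phi$ is the relative smoothness condition of
\cite{BBT17,LFN18}. Nilsson and Giselsson \cite{NG25} compute $\alpha$ for
powers of norms and show that $\alpha=1$ only for quadratics. This identifies
when the argument of \cite{BBT17} reaches $2/\eta$, but it does not produce an
unstable trajectory. The closest negative evidence is due to Dragomir, Taylor,
d'Aspremont and Bolte \cite{DTAB22}. Their numerical worst-case analysis
indicates failure beyond $1/\eta$ when the potential is chosen adversarially
together with the loss. In our results the potential is prescribed. Aguirre and
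Ostrovskii \cite{AO26} make the same distinction for oracle complexity under the
entropy.

\paragraph{Instability of mirror descent}
Bolte and Pauwels \cite{BP22} design a potential on a square for which mirror
descent does not converge. Vansover-Hager et al.\ \cite{VSSK26} design a
well-conditioned potential for which nearby trajectories separate exponentially
on a convex loss, at step sizes where optimization still succeeds. Our proofs
share two ingredients with theirs: expansion caused by a changing metric, and a
coordinate that serves as a clock. For general maps, it is known from the
discrete Markus--Yamabe problem that pointwise spectral bounds do not imply
global convergence \cite{CGM99}. Constructing cycles by interpolation and cyclic
symmetry is familiar from the heavy-ball method \cite{GTD23}.

\section{Background}

\paragraph{Mirror descent}
As in \cite{WG26}, a \emph{mirror potential} is a differentiable, strictly
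convex $\Phi:\R^n\to\R$ with bijective gradient. Such a function grows
superlinearly, and $\nabla\Phi$ is a homeomorphism with inverse $\nabla\Phi^*$
\cite[\S26]{Roc70}. For a $C^1$ loss $L$, mirror descent is
\begin{equation}\tag{MD}
z_{t+1}=z_t-\eta\nabla L(x_t),\qquad z_t=\nabla\Phi(x_t).
\end{equation}
We write $G=\nabla^2\Phi$, $H=\nabla^2L$, and $|\cdot|$ for the Euclidean norm.
We call $\Phi$ \emph{regular} on an open set if it is $C^4$ with $G\succ0$
there; this is what ``smooth'' means above. We call $\Phi$
\emph{coordinate-wise} if $\Phi(x)=\sum_i\phi(x_i)$. The experiments of
\cite{WG26} use the $\ell_p$ potentials $\phi(s)=|s|^p/p$ and the hypentropy
potentials $\phi(s)=s\arcsinh(s/\gamma)-\sqrt{s^2+\gamma^2}$ of \cite{GHS20}.

\paragraph{Bregman divergences}
Let $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. We often use the duality
$D_\Phi(x,y)=D_{\Phi^*}(\nabla\Phi(y),\nabla\Phi(x))$. The \emph{symmetry
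coefficient}\footnote{It is unrelated to the progressive sharpening coefficient
$\alpha^\Phi$ of \cite{WG26}.} of \cite{BBT17} is
\[
\alpha=\alpha(\Phi)=\inf_{x\ne y}\frac{D_\Phi(x,y)}{D_\Phi(y,x)}\in[0,1].
\]
It satisfies $\alpha(\Phi^*)=\alpha(\Phi)$. For a coordinate-wise potential,
$\alpha(\Phi)=\alpha(\phi)$.

\section{Defining the global edge}

The mirror sharpness $S^\Phi(x)$ is the top generalized eigenvalue of
$(H(x),G(x))$. The bound $S^\Phi\le c/\eta$ holds everywhere exactly when
$c\Phi-\eta L$ is convex. We use the second formulation, because it also makes
sense for the $\ell_p$ potentials, where $G$ can be singular or undefined.

\begin{definition}[Global edge]
A $C^1$ loss has \emph{level} $c>0$ if $c\Phi-\eta L$ is convex. The
\emph{global edge} $\kappa(\Phi)$ is the infimum of those $c$ for which some
loss of level $c$ has a bounded trajectory with $\nabla L(x_t)\not\to0$. The
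\emph{convex edge} $\kc(\Phi)$ is the same infimum over convex losses.
\end{definition}

Neither number depends on $\eta$. We study them through two exact identities.
The first is the standard descent computation \cite{BBT17}. The second is suited
to trajectories that nearly repeat after two steps.

\begin{lemma}\label{lem:identities}
Let $K=c\Phi-\eta L$. Along every trajectory,
\begin{equation}\label{eq:descent}
\eta L(x_t)-\eta L(x_{t+1})
=D_\Phi(x_t,x_{t+1})-(c-1)D_\Phi(x_{t+1},x_t)+D_K(x_{t+1},x_t).
\end{equation}
If $c=2$, the \emph{oscillation energy}
$V(x_t):=D_\Phi(x_t,x_{t+1})-\eta L(x_t)$ satisfies
\begin{equation}\label{eq:energy}
V(x_{t+1})-V(x_t)=D_\Phi(x_t,x_{t+2})-D_K(x_t,x_{t+1}).
\end{equation}
\end{lemma}

For a loss of level $c$, the right side of \eqref{eq:descent} is at least
$(1+\alpha-c)D_\Phi(x_{t+1},x_t)$. Hence the steps of a bounded trajectory tend
to zero if $c<1+\alpha$. On the other hand, the convex loss $\eta L=2\Phi$ gives
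$z_{t+1}=-z_t$. The known bounds are therefore
\begin{equation}\label{eq:known}
1+\alpha(\Phi)\le\kappa(\Phi)\le\kc(\Phi)\le2.
\end{equation}

To improve the upper bound, one must look beyond orbits of period two. Indeed,
$z_t+z_{t+1}$ is the gradient of $2\Phi-\eta L$ at $x_t$. At any level $c<2$
this function is strictly convex, so $x_{t+2}=x_t$ forces $x_{t+1}=x_t$.

\section{Only quadratic potentials are stable up to $2/\eta$}
\label{sec:rigid}

Our construction needs one nonzero mixed third derivative of the potential.

\begin{definition}
A potential is \emph{twisted} if it is regular near some point $x^\star$ and
$D^3\Phi(x^\star)[v_1,v_2,v_3]\ne0$ for three vectors that are pairwise
orthogonal with respect to $G(x^\star)$.
\end{definition}

\begin{theorem}[Convex losses oscillate below the edge]\label{thm:main}
Let $n\ge4$, let $\Phi$ be twisted, and let $\eta>0$. There exist $s\in(0,1)$, a
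loss $L$ as smooth as $\Phi$, and disjoint compact sets
$\mathcal T_+,\mathcal T_-$ with nonempty interiors, such that:
\begin{enumerate}
\item[(i)] $\eta L-s\Phi$ and $(2-s)\Phi-\eta L$ are convex on $\R^n$;
\item[(ii)] one step of mirror descent maps $\mathcal T_\pm$ into the interior
of $\mathcal T_\mp$.
\end{enumerate}
In particular, $\kc(\Phi)<2$.
\end{theorem}

For a regular potential, (i) reads $sG\preceq\eta H\preceq(2-s)G$. Property (ii)
persists under small changes of $\eta$ and under $C^1$-small changes of $L$. The
next lemma shows that the hypothesis excludes very little. Its first part is a
form of the Maschke--Pick--Berwald theorem of affine geometry \cite{NS94}; we
give a direct proof.

\begin{lemma}\label{lem:twist}
Let $n\ge3$. Every non-quadratic potential that is regular on $\R^n$ is twisted.
So is every coordinate-wise potential for which $\phi$ is regular near a point
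where $\phi'''\ne0$.
\end{lemma}

This covers hypentropy and all $\ell_p$ potentials with $p\ne2$. Since
quadratics have $\alpha=1$, we obtain a characterization.

\begin{corollary}\label{cor:rigid}
Let $n\ge4$ and let $\Phi$ be regular on $\R^n$. Then $\kc(\Phi)=2$ if and only
if $\Phi$ is quadratic, that is, mirror descent is preconditioned gradient
descent.
\end{corollary}

\subsection{How the geometry correction sustains an oscillation}

We describe the mechanism informally; the proof works directly with the discrete
iterates. An oscillation along the top generalized eigenvector $v$ pushes its
center with a force proportional to $-\nabla^3L[v,v]$. Wang and Garg show that
\[
\nabla^3L[v,v]=\nabla S^\Phi+S^\Phi\,\nabla^3\Phi[v,v].
\]
We first build a convex loss of level $2$ with $S^\Phi\equiv2/\eta$ on a region.
In Euclidean geometry the force would vanish there. Here the second term
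remains.

One coordinate $u$ carries the oscillation, and the loss is almost flat in two
coordinates $y$. As $y$ varies, we tilt $v$ into a fourth direction $w$. The
mixed derivative $\partial_u\partial_w\partial_y\Phi$ converts this tilt into a
force on $y$ that is not a gradient. The center then circulates in an annulus
and never comes to rest.

This motion feeds the oscillation. If the center moves by $\Delta$ in two steps,
the two terms on the right of \eqref{eq:energy} are about $\frac12|\Delta|^2$
and $\frac14|\Delta|^2$. The energy therefore grows at a rate bounded away from
zero. This gain outweighs the damping caused by lowering the sharpness slightly.

\subsection{Consequences for the central flow}

Take a regular potential and the loss of Theorem~\ref{thm:main}. Since
$S^\Phi<2/\eta$ everywhere, the complementarity condition of \cite{WG26} sets
the oscillation variance to zero. Their dual central flow reduces to
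$\dot z=-\eta\nabla L(x)$. If $x_{\min}$ is the minimizer, then
\[
\tfrac{d}{dt}D_\Phi(x_{\min},x)=-\eta\ip{\nabla L(x)}{x-x_{\min}}
\le-s\,D_\Phi(x_{\min},x).
\]
So the flow converges exponentially from every initialization, while mirror
descent fails to converge from an open set. Any model that switches oscillations
on only when $S^\Phi$ reaches $2/\eta$ misses this behavior.

\section{Locating the edge}

\subsection{General losses}\label{sec:general}

Without convexity, the edge drops below $2$ as soon as $n\ge2$. For
coordinate-wise potentials, we determine it up to $O(1/n)$.

\begin{theorem}\label{thm:general}
Let $\Phi$ be a mirror potential on $\R^n$.
\begin{enumerate}
\item[(i)] If $n=1$, then $\kappa(\Phi)=2$.
\item[(ii)] If $n\ge2$ and $\Phi$ is regular near a point where $D^3\Phi\ne0$,
then $\kappa(\Phi)<2$.
\item[(iii)] If $n\ge2$ and $\Phi$ is coordinate-wise, then
\[
1+\alpha\ \le\ \kappa(\Phi)\ \le\ \frac{n}{n-1}\,(1+\alpha).
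\]
\end{enumerate}
\end{theorem}

The examples are coercive losses with attracting cycles, of period $3$ in (ii)
and period $n$ in (iii). In (iii), each coordinate makes one jump across a
nearly extremal pair for $\alpha$ and then returns in $n-1$ short steps. The
coordinates take turns jumping.

\subsection{Convex losses}\label{sec:convex}

\paragraph{Hypentropy}
The gap $2-\kc$ produced by Theorem~\ref{thm:main} is small, and we do not
quantify it. For hypentropy the true gap is as large as \eqref{eq:known} allows.

\begin{theorem}\label{thm:hyp}
Let $\Phi$ be a hypentropy potential with $\gamma>0$ and $n\ge2$. For all
$\eta>0$ and $c>1$, there are $s>0$ and a $C^\infty$ loss with
$sG\preceq\eta H\preceq cG$ on $\R^n$ for which mirror descent has an attracting
cycle of period greater than one. Hence $\kappa(\Phi)=\kc(\Phi)=1$.
\end{theorem}

These cycles lie where $x_i\gg\gamma$, so that the update behaves like
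multiplicative weights.

\paragraph{$\ell_p$ potentials}
When $\alpha>0$, convexity does help. On a convex loss, a step that makes the
descent bound tight must be followed by a rebound, and the rebound cannot make
the bound tight again.

\begin{theorem}\label{thm:gain}
For every $\alpha\in(0,1)$ there is $\epsilon(\alpha)>0$ such that every
potential with symmetry coefficient $\alpha$, in every dimension, satisfies
$\kc(\Phi)\ge1+\alpha+\epsilon(\alpha)$.
\end{theorem}

For $p\ne2$ the $\ell_p$ potential has $0<\alpha<1$ \cite{NG25}. In high
dimension it therefore has three distinct thresholds,
\[
\kappa(\Phi)<\kc(\Phi)<2,
\]
which govern general losses, convex losses and linear stability. For the
exponents $p=1.5$ and $p=3$ used in \cite{WG26}, one has
$\alpha=(1+\sqrt3-\sqrt2\,\sqrt[4]{3})/2$ \cite{NG25}. Thus $\kappa(\Phi)$ tends
to $1+\alpha\approx1.435$ as $n\to\infty$.

\section{Conclusion and future work}

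For mirror descent, $2/\eta$ is a threshold of linear stability. Among regular
potentials in dimension at least four, it is a global threshold only for
quadratics, with or without convexity of the loss.

Two mathematical questions remain open. We do not know whether
Corollary~\ref{cor:rigid} holds for $n=2$ and $n=3$, and we do not know the
exact convex edge of the $\ell_p$ potentials. Our losses are also constructed
for the purpose, so they do not conflict with the experiments of \cite{WG26}. It
would be interesting to learn whether neural networks ever oscillate below the
edge. The two terms in \eqref{eq:energy} can be computed from three consecutive
iterates and their losses, which gives a way to look for the mechanism.

\appendix

\section{Deferred proofs}

We absorb $\eta$ into $L$, so $\eta=1$ throughout. Auxiliary notation is local
to each proof.

\paragraph{Rescaling}
Suppose $\Phi$ is regular near $x^\star$, and choose $P$ with
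$P^\top G(x^\star)P=I$. For $\varepsilon>0$, replace the potential and the loss
by
\[
\varepsilon^{-2}D_\Phi(x^\star+\varepsilon Px,\,x^\star)
\qquad\text{and}\qquad
\varepsilon^{-2}L(x^\star+\varepsilon Px).
\]
This conjugates mirror descent by an affine map. It also preserves the convexity
of every linear combination of $\Phi$ and $L$. After the replacement,
$\Phi(0)=0$, $\nabla\Phi(0)=0$, and
\begin{equation}\label{eq:zoom}
G(x)=I+\varepsilon\,T[x,\cdot,\cdot]+O(\varepsilon^2)
\end{equation}
on every fixed ball, where
$T=D^3\Phi(x^\star)[P\,\cdot,P\,\cdot,P\,\cdot]$ is computed from the original
potential.

\subsection{Proof of Lemma~\ref{lem:identities}}

We have $L(x_{t+1})-L(x_t)=\ip{z_t-z_{t+1}}{x_{t+1}-x_t}+D_L(x_{t+1},x_t)$. The
inner product equals $-D_\Phi(x_t,x_{t+1})-D_\Phi(x_{t+1},x_t)$, and
$D_L=cD_\Phi-D_K$. This gives \eqref{eq:descent}.

For $c=2$ we have $\nabla K(x_t)=z_t+z_{t+1}$. The Fenchel equality then gives
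\begin{equation}\label{eq:dualV}
V(x_t)=\Phi^*(z_t)+\Phi^*(z_{t+1})+K(x_t)-\ip{x_t}{\nabla K(x_t)}.
\end{equation}
Since $\nabla K(x_{t+1})-\nabla K(x_t)=z_{t+2}-z_t$, it follows that
\[
V(x_{t+1})-V(x_t)=\Phi^*(z_{t+2})-\Phi^*(z_t)-\ip{x_t}{z_{t+2}-z_t}
-D_K(x_t,x_{t+1}).
\]
The first three terms form $D_{\Phi^*}(z_{t+2},z_t)=D_\Phi(x_t,x_{t+2})$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We construct $K$ such that both $K$ and $L=2\Phi-K$ are convex and (ii) holds. A
final perturbation gives (i).

Rescale with $\varepsilon=\delta^2$. Write $x=(u,x')$ with $u\in\R$ and
$x'=(w,y)\in\R^{n-3}\times\R^2$. Let $e$ be the unit vector along $u$, and let
$\Theta$ be the matrix of $T[e,\cdot,\cdot]$ on the $x'$ coordinates. Since
$\Phi$ is twisted, we can choose $P$ so that the block $\Theta_{yw}$ is nonzero.
By \eqref{eq:zoom}, the $x'x'$ block of $G(ue)^{-1}$ is
\begin{equation}\label{eq:A}
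A(u)=I-u\delta^2\Theta+O(\delta^4).
\end{equation}

There are two small parameters. We first choose $\delta$, and then choose $r$
much smaller, depending on $\delta$. Constants in $O(\delta^k)$ are independent
of both parameters. Constants in $O(r^k)$ may depend on $\delta$. Every term
$O(r^k)$ with $k>0$ can thus be absorbed into any fixed power of $\delta$.

\paragraph{Step 1: a planar vector field.}
Rotate the $y$-plane so that $(1,0)^\top$ lies in the range of $\Theta_{yw}$.
Choose $\Omega_0$ with
$\Theta_{yw}\Omega_0=-\left(\begin{smallmatrix}4&4\\0&0\end{smallmatrix}\right)$,
and set
\[
\Omega=\theta\Omega_0,\qquad
Q=\theta\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
\ell(p)=\tfrac12\ip{p}{Qp}+\tfrac\theta4p_1^4\quad(p\in\R^2).
\]
Fix $\theta>0$ so small that $Q\succ4\Omega^\top\Omega$. Note that
$\nabla^2\ell\succeq Q$. Define
\[
f(p):=-\nabla\ell(p)-\Theta_{yw}\Omega p
=\theta\,(2p_1+3p_2-p_1^3,\ -p_1-p_2).
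\]
This is a field of FitzHugh--Nagumo type, and its only zero is the origin. On
the ellipse $p_1^2+3p_2^2=3$,
\[
\ip{(p_1,3p_2)}{f(p)}=\theta(3p_1^2-p_1^4-3)<0.
\]
The linearization at the origin has trace $\theta$ and determinant $\theta^2$,
so its eigenvalues have positive real parts. Hence $f$ points strictly outward
on a small level ellipse of a quadratic Lyapunov function. Let $\mathcal A$ be
the closed annulus between the two ellipses. Then $|p|\le\sqrt3$ and $f(p)\ne0$
on $\mathcal A$, and $f$ points strictly into $\mathcal A$ on its boundary.

\paragraph{Step 2: the construction.}
Fix the following smooth functions, independently of $\delta$ and $r$.
\begin{itemize}
\item A radial convex function $\chi_0$ with $\nabla^2\chi_0\preceq4I$, equal to
$0$ for $|p|\le3$ and to $\frac12|p|^2-c_0$ for $|p|\ge6$. It suffices to let
the radial derivative rise from $0$ to $6$ on $[3,6]$ with slope at most $4$. We
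use the same profile on $\R^{n-1}$ and on $\R^n$.
\item A cutoff $b:\R\to[0,1]$, equal to $1$ for $|u|\le\frac32$ and to $0$ for
$|u|\ge2$. Put $\chi(u,p)=b(u)\chi_0(p)+(1-b(u))(\frac12|p|^2-c_0)$.
\item A cutoff $\vartheta:\R^n\to[0,1]$, equal to $1$ for $|x|\le6$, supported
in some ball $|x|<\Lambda$, and satisfying
$|x||\nabla\vartheta|+|x|^2\|\nabla^2\vartheta\|\le\frac1{100}$. A slowly
varying function of $\log|x|$ will do.
\end{itemize}
Given $\delta$, choose a smooth $g$ that vanishes on $(-\infty,\delta^{3/2}]$,
has $0<g''\le1$ on $(\delta^{3/2},\infty)$, and has $g''=1$ on $[1,\infty)$. Set
$h(u)=r^{5/2}g((|u|-1)/r)$. This convex term will limit the amplitude.

For $|u|\le\Lambda$ and $\zeta=(\zeta_w,\zeta_y)\in\R^{n-1}$, define
\begin{gather*}
N(u)=\begin{pmatrix}\delta^{-1}I&u\delta\Omega\\
u\delta\Omega^\top&\frac12(I-u\delta^2\Theta_{yy})\end{pmatrix},\\
k(u,\zeta)=\tfrac12\ip{\zeta}{N(u)\zeta}+\delta^3r^2\ell(\zeta_y/r)
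+r^2\chi(u,\zeta/r)-h(u),\\
K_0(u,x')=\max_\zeta\{\ip{x'}{\zeta}-k(u,\zeta)\}.
\end{gather*}
Subscripts on $k$ denote partial derivatives. We have
$k_{\zeta\zeta}\succeq N(u)\succeq(\frac12-O(\delta))I\succeq\frac13I$ and
$k_\zeta(u,0)=0$. So the maximizer $\zeta=\zeta(x)$ is unique and smooth, and
\begin{equation}\label{eq:grad}
x'=k_\zeta(u,\zeta),\qquad|\zeta|\le3|x'|,\qquad\nabla K_0(x)=(-k_u,\zeta).
\end{equation}
Differentiating again gives, for $v=(v_u,v')$,
\begin{equation}\label{eq:hess}
\ip{v}{\nabla^2K_0\,v}=-k_{uu}v_u^2+
\ip{v'-v_uk_{u\zeta}}{k_{\zeta\zeta}^{-1}(v'-v_uk_{u\zeta})}.
\end{equation}
Finally, let $K_1=K_0+\frac18\chi_0$ and $q=\nabla\Phi(e)+\nabla\Phi(-e)$. On all
of $\R^n$, put
\[
K=\Phi+\vartheta\,(K_1-\Phi)+\ip{q}{\cdot},\qquad L=2\Phi-K.
\]

\paragraph{Step 3: $K$ and $L$ are convex.}
The derivative $\partial_u^2\chi$ is bounded and supported where
$\frac32\le|u|\le2$. There $h''=r^{1/2}\gg r^2$. Hence $k_{uu}\le0$ everywhere,
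and $k_{uu}=O(r^{1/2})$. By \eqref{eq:hess}, $\nabla^2K_0\succeq0$. For an upper
bound on $|x|\le\Lambda$, we distinguish two cases.

\emph{Case 1: $|\zeta|\ge6r$ or $|u|\ge2$.} Here the $\chi$ term contributes $I$
to $k_{\zeta\zeta}$, so $k_{\zeta\zeta}\succeq(\frac32-O(\delta))I$. Also
$k_{u\zeta}=N'(u)\zeta=O(\delta)$. Thus $\nabla^2K_0\preceq I$ and
$\nabla^2K_1\preceq\frac32I\preceq2G$.

\emph{Case 2: $|\zeta|<6r$ and $|u|<2$.} Here $x'=O(r)$, so $K_1=K_0$ near $x$
and $G(x)=G(ue)+O(r)$. Let $\widetilde N(u)=N(u)+\delta^3(0\oplus Q)$. Then
$k_{\zeta\zeta}\succeq\widetilde N(u)$ and $k_{u\zeta}=O(r)$, so
\[
\nabla^2K_0\preceq\bigl(0\oplus\widetilde N(u)^{-1}\bigr)+O(r^{1/2})I.
\]
By \eqref{eq:A},
\[
\widetilde N(u)-\tfrac12A(u)=
\begin{pmatrix}\delta^{-1}I+O(1)&u\delta\Omega+O(\delta^2)\\
u\delta\Omega^\top+O(\delta^2)&\delta^3Q+O(\delta^4)\end{pmatrix}.
\]
The Schur complement of the first block is
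$\delta^3(Q-u^2\Omega^\top\Omega)+O(\delta^4)$, which is positive definite for
$|u|\le2$. So $\widetilde N(u)^{-1}\prec2A(u)^{-1}$. Since
$\min_{v_u}\ip{v}{G(ue)v}=\ip{v'}{A(u)^{-1}v'}$, we get
$0\oplus\widetilde N(u)^{-1}\prec2G(ue)$ for $|u|\le2$. This strict inequality
does not involve $r$. By compactness, $\nabla^2K_1\preceq2G$ for small $r$.

We have shown that $0\preceq\nabla^2K\preceq2G$ for $|x|\le6$. On the shell
$6\le|x|\le\Lambda$ we are in Case 1, and both $\nabla^2K_1$ and $G$ lie between
$\frac18I$ and $\frac32I$. The function $F=K_1-\Phi$ satisfies $F(0)=0$,
$\nabla F(0)=0$ and $\|\nabla^2F\|\le2$ on $|x|\le\Lambda$. Therefore
$|\nabla F|\le2|x|$ and $|F|\le|x|^2$, and
\[
\|\nabla^2K-\vartheta\nabla^2K_1-(1-\vartheta)G\|
\le2|\nabla\vartheta||\nabla F|+\|\nabla^2\vartheta\||F|\le\tfrac1{20}.
\]
So $0\preceq\nabla^2K\preceq2G$ on the shell too. Outside the support of
$\vartheta$, both $K$ and $L$ equal $\Phi$ plus a linear function. Thus $K$ and
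$L$ are locally convex everywhere, hence convex.

\paragraph{Step 4: one step of the dynamics.}
A superscript $+$ denotes the next iterate. For $\sigma=\pm1$, use coordinates
$Z=(U,Z')=(U,W,Y)$ near $\sigma e$, given by $z=\nabla\Phi(\sigma e)+rZ$. Put
\[
M=2\delta\Omega+\delta^2\Theta_{wy},\qquad E=\sigma W-MY,
\]
and define the disjoint compact sets
\[
\mathcal B_\sigma=\{x:\ |U|\le3\delta^{3/2},\ \ 2Y\in\mathcal A,\ \
|E|\le\delta^{11/4}\}.
\]
Let $x\in\mathcal B_\sigma$, and describe $x^+$ in the coordinates of $-\sigma$.
Then $W=O(\delta)$. From $x=\sigma e+rG(\sigma e)^{-1}Z+O(r^2)$ we get
\begin{equation}\label{eq:primal}
x'/r=(I-\sigma\delta^2\Theta)Z'+O(\delta^{7/2}),\qquad
(|u|-1)/r=\sigma U+O(\delta^2).
\end{equation}
The update reads $z+z^+=q+\nabla K_0(x)$. Put $p=\zeta/r$, which is bounded by
\eqref{eq:grad}. Since $k_u=O(r^{3/2})$, we obtain
\begin{equation}\label{eq:U}
U^+=-U+O(r^{1/2}),\qquad p=(W+W^+,\ Y+Y^+).
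\end{equation}
The equation $x'=k_\zeta$ becomes
\[
N(\sigma)p+\delta^3(0,\nabla\ell(p_y))+\nabla\chi_0(p)
=(I-\sigma\delta^2\Theta)Z'+O(\delta^{7/2}).
\]
The left side is $\frac13$-strongly monotone in $p$. At the point $(0,2Y)$ it
equals $(0,Y)+O(\delta)$, and so does the right side. Hence
$p=(0,2Y)+O(\delta)$. In particular $|p|<3$, so $\nabla\chi_0(p)=0$. Substitute
$W=\sigma(MY+E)$ and $p_y-2Y=Y^+-Y$. The two block rows become
\begin{align*}
\delta^{-1}p_w&=\sigma E-\sigma\delta\Omega(Y^+-Y)+O(\delta^3),\\
\tfrac12(I-\sigma\delta^2\Theta_{yy})(Y^+-Y)
&=-\delta^3\bigl(\nabla\ell(p_y)+2\Theta_{yw}\Omega Y\bigr)
-\sigma\delta\Omega^\top p_w+O(\delta^{7/2}).
\end{align*}
As $Y^+-Y=O(\delta)$, the first row gives $p_w=O(\delta^3)$. The second row then
gives $Y^+-Y=O(\delta^3)$. Inserting these bounds again yields
\begin{equation}\label{eq:step}
Y^+-Y=2\delta^3f(2Y)+O(\delta^{7/2}),\qquad
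p_w=\sigma\delta E+O(\delta^4)=O(\delta^{15/4}).
\end{equation}
Since $f$ points strictly inward, $2Y^+$ lies in the interior of $\mathcal A$.
Moreover,
\[
E^+=-\sigma W^+-MY^+=E-\sigma p_w-M(Y^+-Y)=(1-\delta)E+O(\delta^4).
\]
Because $\delta^4\ll\delta^{15/4}$, this gives $|E^+|<\delta^{11/4}$.

\paragraph{Step 5: the amplitude is trapped.}
Let $V_\star=\Phi^*(\nabla\Phi(e))+\Phi^*(\nabla\Phi(-e))$ and
$a(x)=(V(x)-V_\star)/(2r)$. On $\mathcal B_\sigma$ we have
$K(x)-\ip{x}{\nabla K(x)}=uk_u-k=O(r^{3/2})$. Expanding $\Phi^*$ in
\eqref{eq:dualV} and using \eqref{eq:U} gives
\begin{equation}\label{eq:amp}
a(x)=\sigma U+O(r^{1/2}).
\end{equation}
Define
\[
\mathcal T_\sigma=\{x\in\mathcal B_\sigma:\ 0\le a(x)\le2\delta^{3/2}\}.
\]
This set is compact, and it has nonempty interior by \eqref{eq:amp}.

Let $x\in\mathcal T_\sigma$. By \eqref{eq:U}, \eqref{eq:amp} and Step 4, the
point $x^+$ lies in the interior of $\mathcal B_{-\sigma}$, and
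$a(x^+)=a(x)+O(r^{1/2})$. To place $x^+$ in the interior of
$\mathcal T_{-\sigma}$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
a(x)\le\tfrac12\delta^{3/2}\ \Rightarrow\ V(x^+)>V(x),\qquad
a(x)\ge\tfrac32\delta^{3/2}\ \Rightarrow\ V(x^+)<V(x).
\end{equation}

Step 4 applies to both $x$ and $x^+$. So $\Delta=Z^{++}-Z$ satisfies
$(\Delta_w,\Delta_y)=p^+-p$ and
\[
\Delta_u=O(r^{1/2}),\qquad\Delta_w=O(\delta^{15/4}),\qquad
\Delta_y=4\delta^3f(2Y)+O(\delta^{7/2}).
\]
Since $\nabla^2\Phi^*=I+O(\delta^2)$ between $z$ and $z^{++}$,
\[
D_\Phi(x,x^{++})=D_{\Phi^*}(z^{++},z)
=r^2\bigl(\tfrac12|\Delta_y|^2+O(\delta^7)\bigr).
\]
The function $k+h$ is affine in $u$ for $|u|\le\frac32$. With \eqref{eq:grad},
this gives the exact formula
\[
D_K(x,x^+)=D_{k(u,\cdot)}(\zeta^+,\zeta)+D_h(u,u^+).
\]
Between $\zeta$ and $\zeta^+$ the term $\chi$ vanishes, so
$k_{\zeta\zeta}=(\delta^{-1}I\oplus\frac12I)+O(\delta)$. Hence
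\[
D_{k(u,\cdot)}(\zeta^+,\zeta)
=r^2\bigl(\tfrac1{2\delta}|\Delta_w|^2+\tfrac14|\Delta_y|^2+O(\delta^7)\bigr)
=r^2\bigl(\tfrac14|\Delta_y|^2+O(\delta^{13/2})\bigr).
\]
The energy identity \eqref{eq:energy} now yields
\begin{equation}\label{eq:pump}
V(x^+)-V(x)=r^2\bigl(4\delta^6|f(2Y)|^2+O(\delta^{13/2})\bigr)-D_h(u,u^+).
\end{equation}

Suppose $a(x)\le\frac12\delta^{3/2}$. By \eqref{eq:primal} and \eqref{eq:amp},
both $(|u|-1)/r$ and $(|u^+|-1)/r$ are less than $\delta^{3/2}$. So
$D_h(u,u^+)=0$. As $\min_{\mathcal A}|f|>0$, the right side of \eqref{eq:pump}
is positive.

Suppose $a(x)\ge\frac32\delta^{3/2}$. Then
$\frac54\delta^{3/2}\le(|u^+|-1)/r\le1$. Since $u$ and $u^+$ have opposite
signs,
\[
D_h(u,u^+)\ge|h'(u^+)|-h(u^+)\ge
r^{3/2}g'(\tfrac54\delta^{3/2})-O(r^{5/2}).
\]
For small $r$ this exceeds the $O(r^2)$ term in \eqref{eq:pump}. This proves
\eqref{eq:goal}, and hence (ii) for $L$.

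\paragraph{Step 6: moving below the edge.}
The sets $\mathcal T_\pm$ are compact and are mapped into open sets. So (ii)
also holds for $L_s=(1-s)L+s\Phi$ when $s>0$ is small. The functions
$L_s-s\Phi=(1-s)L$ and $(2-s)\Phi-L_s=(1-s)K$ are convex, which is (i). Along a
trajectory that starts in $\mathcal T_+$, the gradient
$\nabla L_s(x_t)=z_t-z_{t+1}$ stays away from zero. Thus $\kc(\Phi)\le2-s$.
\qed

\subsection{Proof of Lemma~\ref{lem:twist}}

We first show that a symmetric trilinear form $T$ that vanishes on all
$G$-orthogonal triples has the form
\begin{equation}\label{eq:trace}
T_{ijk}=a_iG_{jk}+a_jG_{ik}+a_kG_{ij}.
\end{equation}
Take $G=I$. Forms of type \eqref{eq:trace} vanish on orthogonal triples, so we
may subtract one and assume that $T$ is trace-free. For a unit vector $v$, the
form $T[v,\cdot,\cdot]$ on $v^\perp$ vanishes on orthogonal pairs, so it is a
multiple of the identity. Taking the trace gives $T[v,w,w]=-T[v,v,v]/(n-1)$ for
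all orthonormal $v,w$.

Put $v_t=v\cos t+w\sin t$ and $f(t)=T[v_t,v_t,v_t]$. Then
\[
f''=6T[v_t,v_t',v_t']-3f=-\Bigl(3+\frac6{n-1}\Bigr)f.
\]
But $f$ is a trigonometric polynomial with frequencies $1$ and $3$, and the
factor in parentheses lies in $(3,6]$. So $f=0$, which proves \eqref{eq:trace}.

Consider a coordinate-wise potential at a point $(s,\dots,s)$ with
$\phi'''(s)\ne0$. There $G$ is diagonal and $\Phi_{ijj}=0$ for $i\ne j$. So
\eqref{eq:trace} would force $a=0$, contradicting $\Phi_{iii}\ne0$. This proves
the second claim.

Now let $\Phi$ be regular on $\R^n$ and not twisted. Then $\Phi_{ijk}$ has the
form \eqref{eq:trace} at every point. Contracting with $G^{-1}$ shows that
$a=-\nabla\log\rho$, where $\rho=(\det G)^{-1/(n+2)}>0$. Put
$B_{il}=\partial_la_i-a_ia_l=-\rho_{il}/\rho$. Differentiating \eqref{eq:trace}
gives
\[
\Phi_{ijkl}=B_{il}G_{jk}+B_{jl}G_{ik}+B_{kl}G_{ij}+2\Sigma_{ijkl},
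\]
where $\Sigma$ is the totally symmetric sum of the six terms of type
$a_ia_jG_{kl}$. Symmetry in $k,l$ implies
$B_{il}G_{jk}+B_{jl}G_{ik}=B_{ik}G_{jl}+B_{jk}G_{il}$. Contracting in $j,k$
gives $nB=\operatorname{tr}(G^{-1}B)\,G$. Hence $\nabla^2\rho=\lambda G$ for a
scalar function $\lambda$.

The map $\nabla\rho\circ\nabla\Phi^*$ has Jacobian $\lambda I$, so its $i$th
component depends only on $z_i$. Then $\lambda$ depends only on $z_i$, for each
$i$, and is constant. Thus $\rho-\lambda\Phi$ is affine.

Along a line, the function $h(t)=\Phi(tv)$ satisfies $h'''=3\ip{a}{v}h''$, so
$h''(t)\rho(tv)^3$ is constant. If $\lambda\ne0$, then $\rho$ grows
superlinearly and $h''$ is integrable. This contradicts the superlinear growth
of $\Phi$. So $\rho$ is a positive affine function, hence constant. Therefore
$a=0$ and $\Phi$ is quadratic.
\qed

\subsection{Proof of Theorem~\ref{thm:general}}

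\paragraph{Part (i).}
Let $L$ have level $c<2$, where we may assume $c\ge1$. Let $F$ be the dual
update map. The function $F(z)+(c-1)z=K'((\Phi^*)'(z))$ is nondecreasing, where
$K=c\Phi-L$. So all difference quotients of $F$ are at least $1-c>-1$. Take a
compact interval containing a given bounded trajectory, and compose $F$ with the
projection onto it. This preserves the trajectory and the bound on difference
quotients, so the new map has no orbit of period two. Coppel's theorem
\cite{Cop55} states that if a continuous self-map of a compact interval has no
point of least period two, then every orbit converges. Hence
$\nabla L(x_t)\to0$.

\medskip
The other two parts use a standard convex interpolation.

\begin{lemma}\label{lem:interp}
Let $1<c<2$, let $x_t$ $(t\in\mathbb Z/N)$ be distinct points, and put
$q_t=(c-1)z_t+z_{t+1}$. Suppose there are numbers $k_t$ with
\begin{equation}\label{eq:interp}
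k_s>k_t+\ip{q_t}{x_s-x_t}\qquad\text{for all }s\ne t.
\end{equation}
Then $(x_t)$ is an attracting cycle for a coercive loss of level $c$.
\end{lemma}

\begin{proof}
Let $K$ be the convolution of $\max_t\{k_t+\ip{q_t}{x-x_t}\}$ with an even
mollifier of small support. It is smooth, convex and Lipschitz, and
$\nabla K=q_t$ near $x_t$. The loss $L=c\Phi-K$ is coercive and has level $c$.
Near $z_t$, its dual update is $z\mapsto z_{t+1}-(c-1)(z-z_t)$, which is a
contraction.
\end{proof}

\paragraph{Part (ii).}
Rescale as in \eqref{eq:zoom}, with $T\ne0$. For a triangle $x_0,x_1,x_2$, let
$e_t=x_{t+1}-x_t$. The polynomial $T[e_0,e_1,e_2]=-T[e_0,e_1,e_0+e_1]$ is not
identically zero, as one sees by taking $e_0=e_1$. Acute triangles form a
nonempty open set, so the polynomial is nonzero on one of them. Replacing that
triangle by its negative if necessary, we get $T[e_0,e_1,e_2]<0$.

First take $c=2$. The trapezoid rule gives
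\[
\ip{q_t}{e_t}=2\bigl(\Phi(x_{t+1})-\Phi(x_t)\bigr)
+\tfrac\varepsilon6T[e_t,e_t,e_t]+O(\varepsilon^2).
\]
Since $e_0+e_1+e_2=0$, we have $\sum_tT[e_t,e_t,e_t]=3T[e_0,e_1,e_2]$. Thus
\[
\Sigma:=\sum_t\ip{q_t}{e_t}=\tfrac\varepsilon2T[e_0,e_1,e_2]+O(\varepsilon^2)<0
\]
for small $\varepsilon$. Define $k_t$ by $k_{t+1}-k_t=\ip{q_t}{e_t}-\Sigma/3$.
The three forward inequalities in \eqref{eq:interp} hold because $\Sigma<0$. The
three backward ones say that $\ip{q_{t+1}-q_t}{e_t}>-\Sigma/3$. As
$\varepsilon\to0$, the right side tends to zero. The left side tends to
$\ip{x_{t+2}-x_t}{x_{t+1}-x_t}$, which is positive because the triangle is
acute. Fix a small $\varepsilon$. All six inequalities are strict, so they
persist for $c$ slightly below $2$, and Lemma~\ref{lem:interp} applies.

\paragraph{Part (iii).}
By \eqref{eq:known}, it suffices to find a cycle at each level $c$ with
$\frac n{n-1}(1+\alpha)<c<2$. Choose real numbers $a\ne b$ with
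\begin{equation}\label{eq:pair}
c\,\frac{n-1}n>1+\frac{D_\phi(b,a)}{D_\phi(a,b)}
=\frac{\phi'(b)-\phi'(a)}{\phi'(b)-m},\qquad m:=\frac{\phi(b)-\phi(a)}{b-a}.
\end{equation}
After reflecting $\phi$ if necessary, $a<b$. Let $h=(b-a)/(n-1)$ and $s_j=a+jh$
for $0\le j<n$, and extend $s_j$ with period $n$. Put
$x_t=(s_{t+1},\dots,s_{t+n})$ and $g_j=(c-1)\phi'(s_j)+\phi'(s_{j+1})$. Let
$\bar g$ be the mean of $g_j$ over a period.

As $\phi'$ is increasing, $\sum_{j=0}^{n-2}\phi'(s_j)\le(n-1)m$. So
$\bar g\le\frac cn((n-1)m+\phi'(b))$, and \eqref{eq:pair} gives
\[
g_{n-1}-\bar g\ge c\,\tfrac{n-1}n(\phi'(b)-m)-(\phi'(b)-\phi'(a))>0.
\]
Hence the mean of the increasing sequence $g_0,\dots,g_{n-2}$ is below $\bar g$,
and so is the mean of each of its initial segments. For $1\le l\le n-1$ and
$0\le j<n$, we have $s_{j+l}-s_j=(l-n)h+nh\,\mathbf 1[j<n-l]$. These differences
sum to zero over $j$. Therefore
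\[
\ip{q_t}{x_{t+l}-x_t}=\sum_{j=0}^{n-1}(g_j-\bar g)(s_{j+l}-s_j)
=nh\sum_{j<n-l}(g_j-\bar g)<0.
\]
Lemma~\ref{lem:interp} applies with $k_t=0$.
\qed

\subsection{Proof of Theorem~\ref{thm:hyp}}

By scaling we may take $\gamma=1$, and we may assume $c<2$. It suffices to treat
$n=2$, since further coordinates can be given the loss $\phi(x_i)$. We first
design a planar map and then realize it approximately as mirror descent.

\paragraph{Step 1: a planar map with an attracting cycle.}
Let $\theta=2^{-1/N}$ with $N$ large, and fix $m\in(\theta^2,\theta)$. Let
$f_1(\xi)=(\xi+m)/2$. Let $f_2\ge0$ be smooth, with $0\le f_2'\le\theta$ and
$f_2(\xi)=\theta\xi$ for $\xi\ge\frac14$.

Join the point $(\frac12,1)$ to the graph of $f_2$ at $\xi=\pm\theta^2$. For
large $N$, the left chord has slope in $(0,1)$. The right chord has slope
$(\theta^3-1)/(\theta^2-\frac12)$, which lies in $(1-c,0)$. Hence there is a
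smooth $\psi_2$, compactly supported in $(-\theta^2,\theta^2)$, with
\[
(f_2+\psi_2)(\tfrac12)=1,\qquad1-c<f_2'+\psi_2'<1.
\]
For small $\epsilon>0$, consider the points
\[
\xi^{(0)}=(m+\epsilon2^{-N-1},\,1),\qquad
\xi^{(t)}=(m+\epsilon2^{-t},\,\theta^t)\quad(1\le t\le N).
\]
Let $\psi_1=\epsilon(\frac12-2^{-N-2})\,\omega$, where $\omega$ is a fixed bump,
compactly supported in $(\theta^2,\theta)$ and equal to $1$ near $m$. Take
$\epsilon$ so small that $|\psi_1'|<\frac14$ and $\omega(\xi_1^{(t)})=1$ for all
$t$. Choose two more smooth bumps with values in $[0,1]$. The bump $b_1$ has
compact support in $(\theta,2)$ and equals $1$ near $1$. The bump $b_2$ has
compact support in $(\theta^2,\theta)$, equals $1$ near $\xi_1^{(N)}$, and
vanishes near the other $\xi_1^{(t)}$. For $\{i,j\}=\{1,2\}$, define
\[
F_i(\xi)=f_i(\xi_i)+\psi_i(\xi_i)\,b_i(\xi_j).
\]
Substitution shows that $F$ maps
$\xi^{(0)}\mapsto\xi^{(1)}\mapsto\dots\mapsto\xi^{(N)}\mapsto\xi^{(0)}$. The
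derivatives $\partial_iF_i$ lie in a compact subset of $(1-c,1)$ on all of
$\R^2$. On the cycle the Jacobian is diagonal, so the cycle is hyperbolic and
attracting. Finally, with $\rho_1=\theta$ and $\rho_2=\theta^2$, there is
$\tau>0$ such that
\begin{equation}\label{eq:sep}
\supp\psi_i\subset[-\rho_i,\rho_i],\qquad\supp b_i\subset[\rho_i+\tau,\infty).
\end{equation}

\paragraph{Step 2: the loss.}
For large $M$, put $\xi(s)=\arcsinh(s)/M$ and $\xi_i=\xi(x_i)$. Then $z=M\xi$
and $G^{-1}=\operatorname{diag}(\cosh M\xi_i)$. Define
\[
P_i(x_i)=M\!\int_0^{x_i}\!\psi_i(\xi(s))\,ds,\qquad
L=\Phi-\sum_{i=1}^2\Bigl(M\!\int_0^{x_i}\!f_i(\xi(s))\,ds
+b_i(\xi_j)P_i(x_i)\Bigr).
\]
By \eqref{eq:sep}, $P_i=O(Me^{M\rho_i})$ uniformly. The update
$z^+=\nabla(\Phi-L)(x)$ reads
\[
\xi_i^+=F_i(\xi)+\frac{b_j'(\xi_i)\,P_j(x_j)}{M^2\cosh M\xi_i}.
\]
Again by \eqref{eq:sep}, the last term and its first derivatives in $\xi$ are
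$O(e^{-M\tau})$, uniformly on $\R^2$. The implicit function theorem shows that
the attracting cycle persists for large $M$.

The matrix $G^{-1/2}HG^{-1/2}$ has diagonal entries
$1-\partial\xi_i^+/\partial\xi_i=1-\partial_iF_i+O(e^{-M\tau})$. Its
off-diagonal entry is
\[
-\sum_{i=1}^2\psi_i(\xi_i)\,b_i'(\xi_j)
\sqrt{\frac{\cosh M\xi_i}{\cosh M\xi_j}}=O(e^{-M\tau/2}).
\]
For large $M$, its spectrum therefore lies in a compact subset of $(0,c)$ that
does not depend on $x$. This proves the first claim. The equalities
$\kappa=\kc=1$ follow from \eqref{eq:known}.
\qed

\subsection{Proof of Theorem~\ref{thm:gain}}

Below, $C$ denotes positive constants that depend only on $\alpha$. Let $L$ be
convex of level $c=1+a$, where $\alpha\le a\le\sqrt\alpha$. Put $K=c\Phi-L$ and
$d_t=D_\Phi(x_{t+1},x_t)$. Fix $t$ and let
$f(v)=D_{\Phi^*}(z_{t+1}+v,z_{t+1})$.

\paragraph{Step 1: growth of $f$.}
We have $D_f(v,v')\ge\alpha D_f(v',v)$ for all $v,v'$. Taking one argument to be
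zero gives $(1+\alpha)f(v)\le\ip{\nabla f(v)}{v}\le(1+1/\alpha)f(v)$.
Integrating along rays,
\[
f(\lambda v)\le\lambda^{1+\alpha}f(v)\quad(0\le\lambda\le1),\qquad
f(\lambda v)\le\lambda^{1+1/\alpha}f(v)\quad(\lambda\ge1).
\]
For $\lambda=2/\alpha$, these bounds give
$D_f(\lambda v,-v)\ge\lambda f(-v)$ and $D_f(-v,\lambda v)\le f(-v)+Cf(v)$. The
symmetry inequality then yields $2f(-v)\le f(-v)+Cf(v)$. Hence
$f(-v)\le Cf(v)$.

\paragraph{Step 2: the rebound.}
Let $A=z_t-z_{t+1}$ and $B=z_{t+2}-z_{t+1}$. Then $f(A)=d_t$ and
$f(B)=D_\Phi(x_{t+1},x_{t+2})\ge\alpha d_{t+1}$. Define $R$ by
\[
cR=\nabla K(x_t)-\nabla K(x_{t+1})=aA-B.
\]
We use the cocoercivity argument of \cite{DEH21}. Convexity of $K$ and $L$ gives
$0\le D_K\le cD_\Phi$. So for every $w$,
\[
0\le D_K(w,x_t)\le cD_\Phi(w,x_{t+1})+D_K(x_{t+1},x_t)-c\ip{R}{w-x_{t+1}}.
\]
Optimizing over $w$ gives $D_K(x_{t+1},x_t)\ge cf(R)$. With
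$\theta=\sqrt\alpha$, write
\[
B=\theta\,\frac{aA}{\theta}+(1-\theta)\,\frac{-cR}{1-\theta}.
\]
Convexity of $f$ and Step 1 now give
\begin{equation}\label{eq:rebound}
\alpha d_{t+1}\le f(B)\le\nu d_t+C\,D_K(x_{t+1},x_t),\qquad
\nu:=a^{1+\alpha}\alpha^{-\alpha/2}.
\end{equation}

\paragraph{Step 3: a Lyapunov function.}
Fix the constant $C$ in \eqref{eq:rebound}, and set
$\mathcal E_t=L(x_t)+\alpha d_t/C$. By \eqref{eq:descent} and
\eqref{eq:rebound},
\[
\mathcal E_t-\mathcal E_{t+1}\ge\Bigl(\alpha-a+\frac{\alpha-\nu}{C}\Bigr)d_t.
\]
At $a=\alpha$ we have $\nu=\alpha^{1+\alpha/2}<\alpha$, so the coefficient is
positive. By continuity it is still positive at $a=\alpha+\epsilon(\alpha)$ for
some $\epsilon(\alpha)>0$. At that level, $\sum_td_t<\infty$ along every bounded
trajectory. Strict convexity of $\Phi$ and compactness give
$\nabla L(x_t)=z_t-z_{t+1}\to0$. A loss of any lower level also has this level,
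so $\kc(\Phi)\ge1+\alpha+\epsilon(\alpha)$.
\qed

\end{document}
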